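# A short proof that fully copositive $Q_0$-matrices are $P_0$-matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Murthy and Parthasarathy [Mathematical Programming 82 (1998) 401–411] proved that a fully copositive $Q_0$-matrix has no negative principal minor. We derive this theorem from a single linear complementarity problem and a single chain of inequalities. The proof is self-contained and uses no induction, incidence of complementary cones or degree theory. It also gives directly the known stronger conclusion that fully copositive $Q_0$-matrices are row sufficient.

*Keywords:* Linear complementarity problem; Fully copositive matrices; Row sufficiency; Principal pivoting

## 1. Introduction

For $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) $(q,A)$ asks for a vector $z$ satisfying

$$z\ge 0,\qquad w=Az+q\ge 0,\qquad z^tw=0. \tag{1}$$

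Write $F(q,A)$ for the set of vectors satisfying the two inequalities and $S(q,A)$ for the set of solutions. The matrix $A$ belongs to $Q_0$ if $S(q,A)\neq\emptyset$ for every $q$ with $F(q,A)\ne\emptyset$. It is completely $Q_0$ if all its principal submatrices belong to $Q_0$. A general reference is [1], and the other matrix classes are defined in Section 2.

Stone [2] conjectured that every fully semimonotone $Q_0$-matrix is a $P_0$-matrix. Murthy and Parthasarathy introduced the smaller class $C_0^f$ of fully copositive matrices in [3], and proved in [4, Theorem 4.5] that

$$C_0^f\cap Q_0\subseteq P_0. \tag{2}$$

They show, by induction on the order of the matrix, that incident complementary cones have principal minors of the same sign. They then carry this sign from cone to cone across the convex set of solvable right-hand sides.

Murthy, Parthasarathy and Sriparna [5] obtained (2) again, as a corollary of a sufficient condition for a $C_0^f$-matrix to be in $P_0$. They later showed that $C_0^f\cap Q_0$-matrices are both row and column sufficient [6]. Further results on the class are due to Mohan, Neogy and Das [7]. (We did not have the full texts of [5–7], and describe them only by their announced results.) Recently Miri and Effati [8] proved Stone's conjecture itself, which implies (2). Their argument uses an inductive lemma on triangular principal submatrices, a boundary theorem for strongly degenerate cones, and LCP degree theory.

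In Section 4 we prove (2) directly. From a vector whose signs are reversed by $A^t$ we build one feasible LCP. The support of a solution then identifies a principal pivotal transform that is not copositive. No two cones or minors are compared, and we do not even need the invariance of $Q_0$ under pivoting.

The right-hand side of our LCP is a perturbation of the one used by Cottle, Pang and Venkateswaran [9] to characterize row sufficient matrices. Our contribution is the observation that this right-hand side, once in general position, contradicts full copositivity immediately. Section 3 records a consequence, which is not used in the proof.

## 2. Notation and background

For $\alpha\subseteq\{1,\dots,n\}$, the complement is written $\bar\alpha$, and $x_\alpha$ and $A_{\alpha\beta}$ are the usual subvectors and submatrices. Vector inequalities, including strict ones, hold coordinatewise. The support of $x$ is $\{i:x_i\ne0\}$. We put $x_i^+=\max(x_i,0)$ and $x_i^-=\max(-x_i,0)$, so that $x=x^+-x^-$.

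A real square matrix $A$, not necessarily symmetric, is called

- a *$P_0$-matrix* if none of its principal minors is negative;
- *copositive* if $x^tAx\ge0$ for all $x\ge0$;
- *semimonotone* if every nonzero $x\ge0$ has an index $i$ with $x_i>0$ and $(Ax)_i\ge0$;
- *row sufficient* if, whenever $x_i(A^tx)_i\le0$ for all $i$, all these products are zero.

When $A_{\alpha\alpha}$ is nonsingular, the principal pivotal transform (PPT) of $A$ on $\alpha$ is

$$\wp_\alpha(A)=\begin{bmatrix}A_{\alpha\alpha}^{-1}&-A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}\\ A_{\bar\alpha\alpha}A_{\alpha\alpha}^{-1}&A_{\bar\alpha\bar\alpha}-A_{\bar\alpha\alpha}A_{\alpha\alpha}^{-1}A_{\alpha\bar\alpha}\end{bmatrix},$$

where the indices in $\alpha$ are listed first. The empty matrix counts as nonsingular, and $\wp_\emptyset(A)=A$. Multiplying out gives, for every $d\in\mathbb R^n$,

$$\wp_\alpha(A)\begin{bmatrix}(Ad)_\alpha\\ d_{\bar\alpha}\end{bmatrix}=\begin{bmatrix}d_\alpha\\ (Ad)_{\bar\alpha}\end{bmatrix}. \tag{3}$$

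**Definition 2.1.** A matrix is *fully copositive* (in $C_0^f$) if all its PPTs are copositive. It is *fully semimonotone* if all its PPTs are semimonotone.

## 3. Algorithmic aspects

This section uses Theorem 4.3, proved below, and the following result of [9] (see also [1, Section 3.5]). If $A$ is row sufficient, then $A\in Q_0$ and, for every $q$, each Karush–Kuhn–Tucker point of the quadratic program

$$\min\{z^t(Az+q):z\in F(q,A)\} \tag{4}$$

solves $(q,A)$.

**Corollary 3.1.** *For $A\in C_0^f$, the following are equivalent:*

(a) *$A\in Q_0$;*

(b) *$A$ is row sufficient;*

(c) *$A$ is completely $Q_0$.*

**Proof.** Theorem 4.3 shows that (a) implies (b). Row sufficiency passes to principal submatrices, as one sees by extending vectors with zeros. Hence (b) implies (c) by the result just quoted. Finally, (c) includes (a). □

Thus a feasible LCP with a matrix in $C_0^f\cap Q_0$ can be solved by finding any Karush–Kuhn–Tucker point of (4). The corollary is known [4,6]. In [4, Theorem 3.3], the equivalence of (a) and (c) is obtained through Graves's pivoting algorithm.

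## 4. Main result

We need two standard observations.

**Lemma 4.1.** *Let $A\in C_0^f$ and let $A_{\alpha\alpha}$ be nonsingular. If $(Ad)_\alpha\ge0$ and $d_{\bar\alpha}\ge0$, then $d^tAd\ge0$.*

**Proof.** Let $s\ge0$ be the vector with blocks $(Ad)_\alpha$ and $d_{\bar\alpha}$. By (3), $d^tAd=s^t\wp_\alpha(A)s\ge0$. □

**Lemma 4.2.** *Let $A\in\mathbb R^{n\times n}$. Every nonempty open subset of $\mathbb R^n$ contains a vector $q$ such that $A_{\alpha\alpha}$ is nonsingular whenever $\alpha$ is the support of a solution of $(q,A)$.*

**Proof.** A solution $z$ with support $\alpha$ satisfies $q_\alpha=-A_{\alpha\alpha}z_\alpha$. If $A_{\alpha\alpha}$ is singular, this places $q$ in a proper subspace depending only on $\alpha$. Finitely many proper subspaces cannot cover a nonempty open set. □

**Theorem 4.3.** *Every $A\in\mathbb R^{n\times n}\cap C_0^f\cap Q_0$ is row sufficient and belongs to $P_0$.*

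**Proof.** Suppose $A$ is not row sufficient. Then there are $x$ and $y=A^tx$ with $x_iy_i\le0$ for all $i$ and $x_ky_k<0$ for some $k$. Replacing $x$ by $-x$ if necessary, assume $x_k>0$, and put $u=x^+$. Then $y^tu<0$. Also $(x^-)^ty^-=0$, because $x_i$ and $y_i$ are never both negative. Hence the open set

$$V=\{v\in\mathbb R^n:\ v>y^-,\ \ (x^-)^tv+y^tu<0\}$$

is nonempty: it contains every $v>y^-$ close enough to $y^-$.

Choose $v\in V$ so that $q=v-Au$ has the property in Lemma 4.2. Since $u\in F(q,A)$ and $A\in Q_0$, the problem $(q,A)$ has a solution $z$. Let $\alpha$ be its support, so that $A_{\alpha\alpha}$ is nonsingular. Put $w=Az+q$ and $d=u-z$. Then $Ad=v-w$, and therefore

$$(Ad)_\alpha=v_\alpha\ge0,\qquad d_{\bar\alpha}=u_{\bar\alpha}\ge0.$$

Lemma 4.1 now gives

$$\begin{aligned}
0\le d^tAd&=u^tv-u^tw-v^tz &&\text{since } z^tw=0\\
&\le u^tv-x^tw+y^tz &&\text{since } u\ge x,\ v\ge -y,\ w\ge0,\ z\ge0\\
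&=u^tv-x^tq &&\text{since } y^tz=x^tAz\\
&=(x^-)^tv+y^tu &&\text{since } q=v-Au,\ u-x=x^-.
\end{aligned}$$

The last expression is negative because $v\in V$. This contradiction shows that $A$ is row sufficient.

The passage to $P_0$ is the usual one. If $\det A_{\beta\beta}<0$, the monic polynomial $\det(A_{\beta\beta}+\lambda I)$ has a root $\lambda>0$. Take $x\ne0$ with $x_{\bar\beta}=0$ and $(A_{\beta\beta})^tx_\beta=-\lambda x_\beta$. Then $x_i(A^tx)_i=-\lambda x_i^2$ for all $i$, contrary to row sufficiency. □

The hypothesis $A\in Q_0$ was used only to obtain $z$. So for any fully copositive matrix that is not row sufficient, the same construction produces a feasible LCP without a solution.

**Example 4.4.** Consider the following two matrices, both of which occur in [4]:

$$A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0\\-1&0\end{bmatrix}.$$

Every PPT of $A$ equals $A$, so $A\in C_0^f$, although $\det A=-1$. For $x=(1,-1)^t$, the construction gives the vectors $q$ with $q_1>1$ and $-1<q_2<0$. Each such problem has the feasible point $u=(1,0)^t$. None has a solution, since $w_1=z_2+q_1>0$ forces $z_1=0$, and then $w_2=q_2<0$.

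The matrix $B$ is semimonotone and is its own only PPT. It lies in $Q_0$ because $(q,B)$ is feasible only when $q\ge0$. The vector $x=(1,1)^t$ shows that $B$ is not row sufficient. Thus the row sufficiency conclusion does not extend to fully semimonotone $Q_0$-matrices, and our argument does not replace that of [8] for this larger class.

## References

[1] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[2] R.E. Stone, Geometric aspects of the linear complementarity problem, Ph.D. Thesis, Department of Operations Research, Stanford University, 1981.

[3] G.S.R. Murthy, T. Parthasarathy, Some properties of fully semimonotone $Q_0$-matrices, SIAM Journal on Matrix Analysis and Applications 16 (1995) 1268–1286.

[4] G.S.R. Murthy, T. Parthasarathy, Fully copositive matrices, Mathematical Programming 82 (1998) 401–411.

[5] G.S.R. Murthy, T. Parthasarathy, B. Sriparna, Some recent results on the linear complementarity problem, SIAM Journal on Matrix Analysis and Applications 19 (1998) 898–905.

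[6] G.S.R. Murthy, T. Parthasarathy, B. Sriparna, On the solution sets of linear complementarity problems, SIAM Journal on Matrix Analysis and Applications 21 (2000) 1229–1235.

[7] S.R. Mohan, S.K. Neogy, A.K. Das, On the classes of fully copositive and fully semimonotone matrices, Linear Algebra and its Applications 323 (2001) 87–97.

[8] S.M. Miri, S. Effati, A proof of Stone's conjecture on fully semimonotone matrices, preprint, arXiv:2612.48030.

[9] R.W. Cottle, J.-S. Pang, V. Venkateswaran, Sufficient matrices and the linear complementarity problem, Linear Algebra and its Applications 114/115 (1989) 231–249.
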